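\documentclass[prl,twocolumn,superscriptaddress]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,mathtools,braket,times}
\usepackage[colorlinks=true]{hyperref}
\usepackage[capitalize,nameinlink]{cleveref}

\newcommand*{\Tr}{\operatorname{Tr}}
\newcommand*{\TV}{\operatorname{TV}}
\newcommand*{\poly}{\operatorname{poly}}
\newcommand*{\E}{\mathbb{E}}
\newcommand*{\F}{\mathbb{F}}
\newcommand*{\Z}{\mathbb{Z}}
\newcommand*{\calN}{\mathcal{N}}
\newcommand*{\calP}{\mathcal{P}}
\newcommand*{\calQ}{\mathcal{Q}}
\newcommand*{\calV}{\mathcal{V}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\begin{document}
\title{The two-way quantum capacity can require exponentially many rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Two-way assisted capacities treat classical communication as free, no matter how often it changes direction. Efficient parties can afford only polynomially many rounds. We show that a limit on the rounds alone can remove almost all of the capacity. For every $N$ and every sufficiently large $h$, we construct an explicit channel of polynomial complexity on $O(hN)$ qubits, one use of which transmits at least $N$ qubits without error in $4^h+2$ rounds. With at most $2^{h/30}$ rounds, its quantum and private capacities are at most $2^{-N}$, with no restriction on the number of channel uses, the length of the messages or the local computation. Attaining any fixed fraction of the two-way capacity of an $n$-qubit channel can therefore take $2^{\Omega(n)}$ rounds. It also follows, without any hardness assumption, that the computational two-way quantum capacity, with gates counted in the protocol that the parties run, can vanish for a channel that carries $\Omega(n/\log^2 n)$ qubits in a single use.
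\end{abstract}

\maketitle

A noisy quantum channel can become much more useful when the receiver is allowed to talk back~\cite{BDSW,BDS}. The best rate attainable with local operations and classical communication (LOCC) in both directions is the two-way quantum capacity. Together with its private counterpart, it is the standard benchmark for quantum links~\cite{PLOB}. Its definition allows a conversation of any length, although familiar protocols need little interaction: one reply suffices for the erasure channel, and none is needed for dephasing.

Meyer \emph{et al.}~\cite{Meyer} recently asked what remains of this capacity when the parties must be efficient, following related work on entanglement~\cite{ABV,Leone}. Assuming quantum-secure one-to-one one-way functions, they found an efficient channel with nearly maximal capacity and vanishing \emph{computational} capacity. Utsumi \emph{et al.}~\cite{Utsumi} obtain further gaps for distillation, by counting circuits for states that need not be efficiently preparable, and from a lattice assumption for states that are. In these examples the obstacle is a hard computation inside a laboratory. A polynomial budget, however, also limits the number of rounds of communication. This raises a question specific to two-way capacities: can the conversation itself be infeasibly long?

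We show that it can. For every $\delta>0$ there are efficient $n$-qubit channels that transmit a qubit perfectly in one use, but whose rate stays below $\delta$ unless $2^{\Omega(n)}$ rounds are spent. With other parameters, one use transmits $\Omega(\sqrt n)$ qubits, while $2^{\Omega(\sqrt n)}$ rounds give a rate of only $2^{-\Omega(\sqrt n)}$. The bounds apply to secret key as well as to qubits. They allow arbitrary joint operations on arbitrarily many channel uses, they are strong converses, and a sublinear supply of pre-shared entanglement does not affect them. They also give an unconditional separation of computational and unbounded capacity. The unbounded capacity there is $n/\omega(\log n)$, so it is not nearly maximal as in Ref.~\cite{Meyer}, but it is attained in a single use.

The closest earlier results on LOCC rounds concern a single copy. Xin and Duan~\cite{XinDuan} gave states in local dimension $d$ whose perfect discrimination takes $2d-2$ rounds. Chitambar and Hsieh~\cite{CH} gave exact state transformations that need any prescribed number of rounds. Aubrun and Lancien~\cite{AL} found an unbounded gap between one-way and two-way discrimination. Classically, Golowich and Sudan~\cite{GS} proved many-copy round separations for key generation when the amount of communication is limited, and Braverman and Schneider~\cite{BS} asked how many rounds are needed to approach information complexity. A bound on a capacity has to withstand errors, unlimited messages and collective processing at once.

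Our construction is a race. One party holds a definite time, the other holds a superposition of later times, and neither knows which role they have. They can find out harmlessly by asking ``is your time $t$?'' for $t=0,1,2,\dots$ in turn. We show that every much faster method damages the superposition. We then prove a direct product theorem for many races, convert it into a data hiding scheme, and use the scheme to hide a maximally entangled state.
\smallskip

{\bf Rounds and computational capacity.}
Logarithms are to base two, $F(\rho,\sigma)=\lVert\sqrt\rho\sqrt\sigma\rVert_1^2$, and $\TV$ is the total variation distance. An \emph{$r$-round protocol} for a channel $\calN$ from Alice to Bob is an adaptive LOCC protocol in which Bob sends at most $r$ messages. Before, between and after these, Alice may talk and use the channel as often as she likes. Messages come from arbitrary finite sets, and local operations are arbitrary.

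\begin{definition}[Bounded-round capacities]
Let Eve hold all messages and the environment of every channel use. A protocol \emph{generates a key of size $K$ with fidelity $F$} if the joint state of the two outputs and of Eve has fidelity at least $F$ with $K^{-1}\sum_{y=1}^K|yy\rangle\!\langle yy|\otimes\xi$ for some state $\xi$. We write $\calP_r(\calN)$ for the supremum of the rates $m^{-1}\log K$ achievable by $r$-round protocols with $m\to\infty$ uses and $F\to1$. The analogous rate for transmitting a $K$-dimensional quantum system is $\calQ_r(\calN)$.
\end{definition}

Without a limit on $r$ one obtains the two-way capacities $\calP_\leftrightarrow$ and $\calQ_\leftrightarrow$~\cite{PLOB,WTB}. A protocol that simulates a $K$-dimensional identity channel with fidelity $F$ can distribute a maximally entangled state with that fidelity. By Uhlmann's theorem, measuring this state gives a key of size $K$ with fidelity $F$. It thus suffices to prove upper bounds for keys.

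Let $\calQ^\epsilon_\leftrightarrow(\calN^{[m]};G)$ be the largest $\log K$ that can be transmitted with fidelity $1-\epsilon$ from $m$ uses and $G$ gates. The computational two-way quantum capacity of Ref.~\cite{Meyer} is
\begin{align}\label{eq:comp}
\underline\calQ_\leftrightarrow(\calN_n):\simeq\lim_{\epsilon\to0}\lim_{\lambda\to\infty}\liminf_{\kappa\to\infty}\frac{\calQ^\epsilon_\leftrightarrow(\calN_n^{[n^\kappa]};n^{\kappa\lambda})}{n^\kappa},
\end{align}
where $\simeq$ and $\gtrsim$ ignore negligible functions of $n$. We read $G$ operationally, as in Ref.~\cite{ABV}: it counts the gates that the parties apply in their separate laboratories, including classical control. An LOCC map that merely has a small circuit acting across both laboratories does not count as efficient. A turn without a gate can be skipped, so a protocol with $G$ gates needs at most $G$ rounds. Only \cref{thm:transition} depends on this convention.

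From now on, $h$ is an integer exceeding an absolute constant $h_0$. A classical protocol or an LOCC measurement is \emph{short} if it consists of $\ell\leq2^{h/25}$ alternating messages, with Alice speaking first and Bob last. Its transcript is $\pi=(\pi_1,\dots,\pi_\ell)$. All unspecified constants are absolute. They are very large or very small, and we do not optimize them.
\smallskip

{\bf Comparing two times privately.}
We need a graph of constant out-degree whose edges advance time on all scales at once. Let $U=\Z_{h2^h}^2$. To $u=(u_1,u_2)\in U$ assign the delay
\begin{align}
d(u)=1+(u_2\bmod 2^i),\qquad i=1+(u_1\bmod h).
\end{align}
For uniform $u$, the scale $i$ is uniform in $\{1,\dots,h\}$, and given $i$, the delay is uniform in $\{1,\dots,2^i\}$.

The Margulis--Gabber--Galil expander consists of eight explicit affine permutations of $U$ whose averaging operator has norm at most $5\sqrt2/8$ on functions of mean zero~\cite[Theorem~8.2]{HLW}. Their $k=8^{60}$ compositions of length $60$, denoted $\Gamma_1,\dots,\Gamma_k$, therefore satisfy
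\begin{align}\label{eq:mix}
\Pr_{u,j}[u\in X,\ \Gamma_ju\in Y]\geq\frac{|X||Y|}{|U|^2}-10^{-3}
\end{align}
for all $X,Y\subseteq U$. Put $M=4^h+2^h$ and $V=\Z_M\times U\times\{1,\dots,k\}$. A vertex $x=(t,u,j_0)$ has \emph{time} $t$ and the $k$ distinct successors
\begin{align}
\phi_jx=\big(t+d(\Gamma_ju),\,\Gamma_ju,\,j\big),\qquad1\leq j\leq k.
\end{align}
If $x$ and $j$ are uniform, so is $\phi_jx$. We add a symbol $\infty$, read as ``never'', and set $\phi_0x=\infty$ and $J=\{0,\dots,k\}$.

In a \emph{comparison}, we draw $\tau=(e,x)\in\{0,1\}\times V$ and $j\in J$ uniformly. The inputs of Alice and Bob are $(a,b)=(x,\phi_jx)$ if $e=0$, and $(a,b)=(\phi_jx,x)$ if $e=1$. The holder of $x$ is the \emph{early} party. The goal is a transcript that determines $e$ but, given $\tau$, reveals nothing about $j$. For $L$ independent comparisons we use the same letters for the corresponding strings.

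\begin{lemma}[Direct product for private comparison]\label{lem:product}
There is a constant $\epsilon_3>0$ with the following property. Let $L$ be a multiple of three. Consider a short private-coin protocol for $L$ comparisons, with transcript law $P(\pi|\tau,j)$ and output $\hat e(\pi)\in\{0,1\}^L$. Then
\begin{align}\label{eq:V}
\calV\coloneqq\E_\tau\sum_{\pi:\,\hat e(\pi)=e}\Big(\E_j\sqrt{P(\pi|\tau,j)}\Big)^2\leq2^{-\epsilon_3L}.
\end{align}
\end{lemma}

A correct and perfectly private protocol would have $\calV=1$. Perfectly private auctions are known to need exponential communication~\cite{Brandt}, and Ada \emph{et al.}~\cite{Ada} proved trade-offs for approximate privacy. Here only the rounds are limited.

\begin{proof}[Proof outline]
Run a protocol for one comparison on the inputs $(\infty,\infty)$. Label each vertex by the first message after which its likelihood, relative to $\infty$, has halved. Privacy and correctness force these labels to increase along almost every edge. Our graph is depth-robust in the sense of Refs.~\cite{EGS,Schnitger}, and such a labelling needs $2^{\Omega(h)}$ values. If $\calV$ were large, a change of measure and an embedding in the style of parallel repetition~\cite{Raz,BRWY} would give an almost private and almost correct protocol for one comparison, with no additional messages. The details are in the end matter.
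\end{proof}

{\bf Quantum races.}
We now put the label $j$ into superposition, so that a loss of privacy becomes a loss of coherence. The resulting product states are relatives of those in Refs.~\cite{Domino,XinDuan}.

\begin{definition}[Race]
Draw $\tau=(e,x)$ uniformly among the pairs in which $x$ has time less than $4^h$. Draw uniform \emph{secrets} $s\in\Z_{k+1}$ and $s'\in\{0,1\}^\nu$, where $\nu$ is a constant. Each party has a register with basis $V\cup\{\infty\}$. The early party receives $\ket x$, and the other party receives
\begin{align}\label{eq:late}
\frac1{\sqrt{k+1}}\sum_{j\in J}\exp\Big(\frac{2\pi\mathrm i\,sj}{k+1}\Big)\ket{\phi_jx}.
\end{align}
Bob also receives $s'$, encoded in the computational basis if $e=0$ and in the Hadamard basis if $e=1$.
\end{definition}

Any number of races can be read perfectly in $4^h$ rounds. For $t=0,\dots,4^h-1$, first Alice and then Bob tests whether their register has time $t$, in every race that is still unresolved. A party whose test succeeds measures $x$ and announces it, which resolves that race. The state~\eqref{eq:late} is supported on $\infty$ and on strictly later times, so it is never disturbed. Once $\tau$ is known, each party measures their own secrets.

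Short protocols fail even if $\tau$ is given to them after their measurement, a setting studied in Ref.~\cite{BWW}.

\begin{lemma}[Races cannot be read quickly]\label{lem:guess}
For a suitable constant $\nu$, the following holds. Perform a short LOCC measurement on $L$ independent races, where $L$ is a multiple of three. Then the probability of guessing all secrets from $\pi$ and $\tau$ is at most $2^{-\epsilon_3L/2}$.
\end{lemma}

The proof, given in the end matter, is a reduction to \cref{lem:product}. Recovering $s$ requires privacy of $j$, and recovering $s'$ requires Bob to have learned $e$.
\smallskip

{\bf From unpredictability to data hiding.}
\Cref{lem:guess} allows a short protocol to learn most of the secrets. To make this partial knowledge useless, we let the secrets of each party lock a register held by the other.

Group the races into \emph{cells} of $g$ races. Here $g$ is a constant multiple of three, so large that $\gamma=2^{-\epsilon_3g/2}$ satisfies
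\begin{align}\label{eq:gamma}
3(4\gamma)^{1/64}\leq1/4.
\end{align}
Fix a prime $p\geq13$ larger than $((k+1)2^\nu)^g$. Given the data $\tau$ of a cell, encode the secrets held by Alice injectively as a nonzero $\alpha\in\F_p$, and those held by Bob as a nonzero $\beta\in\F_p$. Given $\tau$, the variables $\alpha$ and $\beta$ are independent, Alice's state depends only on $\alpha$, and Bob's state depends only on $\beta$.

Let $X$ and $Z$ be the shift and clock operators on $\mathbb C^p$, and set $W_\alpha=X^\alpha Z^{\alpha^2}$. For $\alpha\neq0$, every $p$-th root of unity is a simple eigenvalue of $W_\alpha$. For strings we write $W^c_\alpha=\bigotimes_iW_{\alpha_i}^{c_i}$. Each party will hold one $p$-dimensional \emph{lock} per cell. Alice has to measure $W_\beta$ on hers, and Bob has to measure $W_\alpha$ on his.

\begin{lemma}[Crossed locks]\label{lem:locks}
There is a constant $\epsilon_4>0$ with the following property. Perform a short LOCC measurement on the races of $L$ independent cells. Let $A=A(\pi,\tau,\alpha)$ and $B=B(\pi,\tau,\beta)$ be any operators on $(\mathbb C^p)^{\otimes L}$ of trace norm at most one, and let $c\in(\F_p\setminus\{0\})^L$. Then
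\begin{align}
\E\,\big|\Tr[AW_\beta^c]\,\Tr[BW_\alpha^c]\big|^2\leq2\cdot2^{-2\epsilon_4L}.
\end{align}
\end{lemma}

\begin{proof}[Proof outline]
We prove an uncertainty relation in the form of a prediction rule. For every $B$ there is a rule that names two candidates for $\alpha_i$ given the earlier symbols, and that is right at one eighth of the positions whenever $|\Tr[BW^c_\alpha]|$ is large. Applying it to both locks predicts all secrets in $L/64$ cells, which contradicts \cref{lem:guess}. The details are in the end matter.
\end{proof}

{\bf Separation of bounded-round and two-way capacity.}
We use the locks to hide the Pauli frame of a maximally entangled state. Hiding a Pauli pad goes back to Ref.~\cite{DHT}. Liu, Yu and Qiao~\cite{LYQ} recently spread such a pad over auxiliary blocks with a linear code in order to lock distillation rates.

Let $\mathsf G\colon\F_p^{2N}\to\F_p^{L_0}$ generate an explicit linear code of length $L_0=O(N)$ whose minimum distance $D$ satisfies
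\begin{align}\label{eq:eta}
\sqrt2\,p^{2N}2^{-\epsilon_4D}\leq\eta\coloneqq2^{-N-2}.
\end{align}
A Justesen code~\cite{Justesen} over $\F_p$, repeated a constant number of times, will do. Take $L_0$ independent cells, with \emph{record} $z=(\tau,\alpha,\beta)$ and race state $\Psi_z$. Give each party $L_0$ locks and a \emph{payload} of $N$ further $p$-dimensional systems. For $w=(w_1,w_2)\in\F_p^N\times\F_p^N$, define on locks and payloads
\begin{align}\label{eq:U}
U_{z,w}=\big(W_\beta^{\mathsf Gw}\otimes X^{w_1}Z^{w_2}\big)\otimes\big(W_\alpha^{\mathsf Gw}\otimes X^{w_1}Z^{-w_2}\big),
\end{align}
where the first factor is Alice's. The map $w\mapsto U_{z,w}$ is a group representation, and $U_{z,w}$ is traceless for $w\neq0$. Hence
\begin{align}\label{eq:rho}
\rho_z=\Psi_z\otimes p^{-2(L_0+N)}\sum_wU_{z,w},\qquad\rho=\E_z\rho_z
\end{align}
are states. Equivalently, every lock is in a uniformly random eigenvector of its observable, and the payloads are in a generalized Bell state determined by the eigenvalues.

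The channel $\calN_{h,N}$ is teleportation through $\rho$, with all registers embedded in qubits. It prepares $\rho$, performs a Bell measurement on its input and Alice's share, and outputs the result together with Bob's share.

\begin{theorem}[Exponential round separation]\label{thm:main}
For all $h\geq h_0$ and $N\geq1$, the channel $\calN_{h,N}$ has $O(hN)$ input and output qubits and complexity $\poly(h,N)$. It has the following properties.

(i) One use and $4^h+2$ rounds suffice to transmit a $p^N$-dimensional system without error, and $\calQ_\leftrightarrow=\calP_\leftrightarrow=N\log p$.

(ii) If a protocol with $r\leq2^{h/30}$ rounds and any number $m$ of uses generates a key of size $K$ with fidelity $F$, then
\begin{align}\label{eq:fid}
\sqrt F\leq K^{-1/2}+K^{-1/4}\sqrt{\exp(m2^{-N-2})-1}.
\end{align}
If it is also given $E_0$ pre-shared ebits, then
\begin{align}\label{eq:rate}
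\log K\leq m2^{-N}+4E_0+2\log(2/F).
\end{align}
In particular, $\calQ_r(\calN_{h,N})\leq\calP_r(\calN_{h,N})\leq2^{-N}$.
\end{theorem}

The first claim of the introduction is the case $N=\lceil\log(2/\delta)\rceil$ and $h=\Theta(n/N)$. The second is the case $h=N=\Theta(\sqrt n)$.

\begin{proof}[Proof outline]
For (i), the parties read the races, exchange their secrets and measure the locks, which identifies the Bell state. For (ii), we compare the real protocol with a run in which locks and payloads are maximally mixed. In that run the parties are independent given Eve's information, so they obtain no key, as in the converse of Tyagi and Watanabe~\cite{TW}. The likelihood ratio of the two runs has one term for every choice of $w$ in each channel use. By \cref{lem:locks}, these terms decay exponentially in the number of uses with $w\neq0$, fast enough to be summed for every $m$. The details are in the end matter.
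\end{proof}

{\bf Unconditional transition of computational capacity.}
Ref.~\cite{Meyer} finds, under a cryptographic assumption, a sharp transition in the Choi rank. The length of our clock produces a transition that needs no assumption.

\begin{theorem}[Sharp transition in the clock length]\label{thm:transition}
Let $h_0\leq h_n\leq\sqrt n$, and choose $N_n=\Theta(n/h_n)$ so that $\calN_n=\calN_{h_n,N_n}$ acts on at most $n$ qubits. Then $\calN_n$ has polynomial complexity, and $\calQ_\leftrightarrow(\calN_n)=\Theta(n/h_n)$ is attained in one use. With gates counted in the LOCC protocol,
\begin{align}
\underline\calQ_\leftrightarrow(\calN_n)&\gtrsim\calQ_\leftrightarrow(\calN_n)&&\text{if }h_n=O(\log n),\\
\underline\calQ_\leftrightarrow(\calN_n)&\simeq0&&\text{if }h_n=\omega(\log n).
\end{align}
\end{theorem}

\begin{proof}
The protocol of \cref{thm:main}(i) takes $4^{h_n}\poly(n)$ gates per use, which settles the first case. In the second case, fix $\epsilon<1/2$, $\kappa$ and $\lambda$. For large $n$, a protocol with $n^{\kappa\lambda}$ gates has fewer than $2^{h_n/30}$ rounds. Since $N_n=\Omega(\sqrt n)$, \cref{eq:fid} with $m=n^\kappa$ gives $F\leq1/2+o(1)$ uniformly for $K\geq2$. The numerator in \cref{eq:comp} is therefore zero for all large $n$.
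\end{proof}

{\bf Outlook.}
The number of rounds is a resource that additional channel uses, longer messages and local computing power cannot replace. The state $\rho$ can be converted to and from a maximally entangled state exactly, and yet short conversations extract almost nothing from it. On $n$ qubits, our construction hides $\Theta(n/\log r)$ qubits of capacity from $r$-round protocols. We do not know whether this trade-off is optimal, and in particular whether polynomially many rounds always come within $o(n)$ of the two-way capacity.

\clearpage
\appendix
\section{End Matter}

We begin with the depth-robustness of the graph. The last step of its proof is a discrepancy bound for the greater-than function on inputs that differ at a random scale, compare Ref.~\cite{BW}.

\begin{lemma}[No short schedule]\label{lem:schedule}
Let $\epsilon_1=10^{-3}/k$, $h\geq300$ and $\ell\leq2^{h/25}$. There are no functions $S,T\colon V\to\{1,\dots,\ell+1\}$ such that, for uniform $x\in V$ and $j\in\{1,\dots,k\}$, the events $S(x)\geq T(\phi_jx)$ and $T(x)\geq S(\phi_jx)$ both have probability at most $\epsilon_1$.
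\end{lemma}

\begin{proof}
Suppose that they exist. Put $S'(t,u)=\max_{j_0}S(t,u,j_0)$, and let $\bar S(t)$ be the least number with $\Pr_u[S'(t,u)\leq\bar S(t)]\geq0.9$. Define $T'$ and $\bar T$ likewise. Write $u'=\Gamma_ju$ and $d=d(u')$. Since a uniform $j_0$ attains the maximum with probability at least $1/k$,
\begin{align}\label{eq:bad}
\Pr[S'(t,u)\geq T'(t+d,u')]\leq k\epsilon_1=10^{-3}.
\end{align}
Consider the sets
\begin{align}
X_t&=\{u:S'(t,u)\geq\bar S(t)\},\\
Y_t&=\{u':T'(t+d(u'),u')\leq\bar S(t)\}.
\end{align}
The first has density at least $0.1$. If $u\in X_t$ and $u'\in Y_t$, the event in \cref{eq:bad} occurs. By \cref{eq:mix}, the average density of $Y_t$ is thus at most $0.02$. Moreover, $(t+d,u')$ is uniform, so $T'(t+d,u')\leq\bar T(t+d)$ with probability at least $0.9$. Hence $\Pr[\bar S(t)<\bar T(t+d)]\geq0.88$. The same holds with $S$ and $T$ exchanged. Shifting $t$ in that second bound gives
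\begin{align}\label{eq:drift}
\Pr[\bar S(t)<\bar T(t+d)]-\Pr[\bar S(t)<\bar T(t-d)]\geq0.76.
\end{align}

On $L^2(\Z_M)$ with the uniform measure, define $(\mathsf H\psi)(t)=\E_d[\psi(t+d)-\psi(t-d)]$. Its Fourier multiplier at frequency $\theta\in[-\pi,\pi]$ is $2\mathrm i\,\E_d\sin(\theta d)$. For $\theta\neq0$,
\begin{align}
\Big|2^{-i}\sum_{d=1}^{2^i}\sin(\theta d)\Big|\leq\min\Big\{2^i|\theta|,\frac{\pi}{2^i|\theta|}\Big\}.
\end{align}
Summed over $i$, the right-hand side is bounded by two geometric series with total at most $4\sqrt\pi<8$. Therefore $\lVert\mathsf H\rVert\leq16/h$.

Write $\bar S-1$ and $\bar T-1$ in binary with $b=\lceil\log(\ell+1)\rceil$ digits. For a bit string $w$ of length less than $b$, let $\varphi_w$ indicate that the first number starts with $w0$, and let $\psi_w$ indicate that the second starts with $w1$. The left-hand side of \cref{eq:drift} equals $\sum_w\langle\varphi_w,\mathsf H\psi_w\rangle$. Among strings $w$ of one length, the $\varphi_w$ have disjoint supports, and so do the $\psi_w$. By Cauchy--Schwarz, each length contributes at most $\lVert\mathsf H\rVert$. The total is at most $16b/h\leq0.64+32/h<0.76$, a contradiction.
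\end{proof}

For a single comparison, the \emph{error} of a protocol is $\Pr[\hat e\neq e]$, and its \emph{leakage} is $\E_{\tau,j}\TV(P(\cdot|\tau,j),P(\cdot|\tau))$.

\begin{lemma}[One comparison]\label{lem:one}
Every short private-coin protocol for one comparison has error or leakage greater than $\epsilon_2=\epsilon_1/(64(k+1))$.
\end{lemma}

\begin{proof}
Suppose that both are at most $\epsilon_2$, and put $\delta=4(k+1)\epsilon_2$. Let $P_{a,b}$ be the transcript law on inputs $(a,b)$. Let $y=\phi_jx$ with $x$ and $j\in\{1,\dots,k\}$ uniform, so that $y$ is uniform too. Conditioning on $e$ and on whether $j=0$, and using the triangle inequality, shows that each of
\begin{align}\label{eq:three}
\TV(P_{x,y},P_{x,\infty}),\quad P_{x,\infty}(\hat e=1),\quad P_{\infty,y}(\hat e=0)
\end{align}
has expectation at most $\delta$.

Draw $\pi$ from $P_{\infty,\infty}$ and define
\begin{align}
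f_v(x)=\frac{P_{x,\infty}(\pi_{\leq v})}{P_{\infty,\infty}(\pi_{\leq v})},\quad
g_v(y)=\frac{P_{\infty,y}(\pi_{\leq v})}{P_{\infty,\infty}(\pi_{\leq v})}.
\end{align}
The probability of a prefix is a function of Alice's input times a function of Bob's. Hence $P_{x,y}(\pi_{\leq v})=f_v(x)g_v(y)P_{\infty,\infty}(\pi_{\leq v})$. Let $S(x)$ be the first $v$ with $f_v(x)\leq1/2$, and let $T(y)$ be the first $v$ with $g_v(y)\leq1/2$. Set either to $\ell+1$ if there is no such $v$.

The event $T(y)<S(x)$ is a disjoint union of prefixes ending at $v=T(y)$. On each of them $f_v(x)>1/2\geq g_v(y)$, so $P_{x,\infty}-P_{x,y}\geq P_{\infty,\infty}/4$ there. Thus
\begin{align}
\Pr_\pi[T(y)<S(x)]\leq4\TV(P_{x,y},P_{x,\infty}).
\end{align}
Only Alice's messages change $f_v$, and only Bob's change $g_v$. A tie $S(x)=T(y)$ therefore forces $f_\ell(x),g_\ell(y)>1/2$. Splitting according to the output gives
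\begin{align}
\Pr_\pi[S(x)=T(y)]\leq2P_{x,\infty}(\hat e=1)+2P_{\infty,y}(\hat e=0).
\end{align}
By \cref{eq:three}, $\Pr_{\pi,x,j}[S(x)\geq T(\phi_jx)]\leq8\delta$. The same holds with the parties exchanged. For some fixed $\pi$, the two probabilities sum to at most $16\delta=\epsilon_1$, contradicting \cref{lem:schedule}.
\end{proof}

\begin{proof}[Proof of \cref{lem:product}]
Assume $\calV=2^{-\Delta}>0$. Write $\omega=(\tau,j)$, let $\mu$ be its uniform law, and let $P$ also denote the joint law $\mu(\omega)P(\pi|\omega)$. Put $\chi(\tau,\pi)=\mathbf 1[\hat e(\pi)=e]\,\E_j\sqrt{P(\pi|\tau,j)}$ and define the probability distribution
\begin{align}
Q(\omega,\pi)=\mu(\omega)\,\chi(\tau,\pi)\sqrt{P(\pi|\omega)}/\calV.
\end{align}
Under $Q$ the output is always correct. On its support, $Q(\omega,\pi)/P(\omega,\pi)=\chi/(\calV\sqrt{P(\pi|\omega)})$ and $|J|^LQ(j|\tau,\pi)=\sqrt{P(\pi|\omega)}/\chi$. Multiplying these and averaging the logarithm gives
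\begin{align}\label{eq:budget}
D(Q\|P)+\big[L\log|J|-H(j|\tau,\pi)\big]=\Delta.
\end{align}
Both terms are nonnegative. Here and below, entropies and averages over conditioning variables refer to $Q$.

\emph{The embedded protocol.} We adapt the random conditioning of Ref.~\cite{BRWY}. Let $l=L/3$. Draw three independent uniform sizes from $\{0,\dots,l-1\}$. Then draw uniformly disjoint sets $I_A,I_B,I_T\subseteq\{1,\dots,L\}$ of these sizes and an index $i$ outside them. Call this choice $\Lambda$. Let $R$ consist of $a_{I_A}$, $b_{I_B}$, $\tau_{I_T}$, and of $\omega$ on all remaining coordinates other than $i$.

Define a protocol $P^*$ for one comparison as follows. Alice draws $\Lambda$, and both parties treat their inputs as $a_i$ and $b_i$. She samples $R$ from $Q(R|a_i)$ and includes $(\Lambda,R)$ in her first message. She draws each of her messages from $Q(\pi_v|a_i,R,\pi_{<v})$, and Bob draws his from $Q(\pi_v|b_i,R,\pi_{<v})$. Undefined conditionals are chosen arbitrarily. The output is $\hat e_i(\pi)$. This protocol is short.

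Let $Q^*$ be the law of $(\omega_i,\Lambda,R,\pi)$ when $(\omega,\pi)\sim Q$ is independent of $\Lambda$. Let $P^*$ also denote the law of these variables in the embedded protocol. By the chain rule, $D(Q^*\|P^*)$ is the average over $\Lambda$ of $D(Q_{\omega_i}\|\mu)+\Sigma_A+\Sigma_B$, where
\begin{align}
\Sigma_A&=I(R;\omega_i|a_i)+\sum_{v\text{ odd}}I(\pi_v;\omega_i|a_i,R,\pi_{<v}),\\
\Sigma_B&=\sum_{v\text{ even}}I(\pi_v;\omega_i|b_i,R,\pi_{<v}).
\end{align}
As $\mu$ is a product and $i$ is uniform, $\E_\Lambda D(Q_{\omega_i}\|\mu)\leq\Delta/L$.

\emph{Bounding $\Sigma_A$ and $\Sigma_B$.} Fix $I_B$ and $I_T$. Generate $(I_A,i)$ by drawing a uniform sequence $i_1,\dots,i_l$ of distinct indices outside $I_B\cup I_T$ and a uniform $q\in\{1,\dots,l\}$, and setting $i=i_q$ and $I_A=\{i_{q+1},\dots,i_l\}$. Let $C=\{i_1,\dots,i_l\}$. Let $Y$ consist of $a_C$, $b_{I_B}$, $\tau_{I_T}$, and of $\omega$ on all other coordinates. Then $(a_i,R)$ carries the same information as $(Y,\omega_{i_1},\dots,\omega_{i_{q-1}})$. Also, $I(R;\omega_i|a_i)\leq D(Q_{\omega_i|a_iR}\|\mu_{\omega_i|a_i})$. Summing over $q$ with the chain rule gives
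\begin{align}\label{eq:chain}
l\,\E_q\Sigma_A\leq{}&D(Q_{\omega_C|Y}\|P_{\omega_C|Y})\nonumber\\
&+\sum_{v\text{ odd}}I(\pi_v;\omega_C|Y,\pi_{<v}).
\end{align}

The pair $(Y,\omega_C)$ fixes at least one of the two inputs in every coordinate. Under $P$, the strings $a$ and $b$ are therefore independent given $(Y,\omega_C)$, and the law of $a$ depends on $Y$ alone. Conditioning on $\pi_{<v}$ multiplies their joint law by a function of $a$ times a function of $b$. So, for odd $v$, the kernel $P(\pi_v|Y,\omega_C,\pi_{<v})$ does not depend on $\omega_C$. Each mutual information in \cref{eq:chain} is then at most $D(Q_{\pi_v|Y\omega_C\pi_{<v}}\|P_{\pi_v|Y\omega_C\pi_{<v}})$. By the chain rule and data processing, the right-hand side of \cref{eq:chain} is at most $D(Q\|P)\leq\Delta$. The same argument with the parties exchanged gives $l\,\E_\Lambda\Sigma_B\leq\Delta$. Altogether,
\begin{align}\label{eq:close}
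D(Q^*\|P^*)\leq7\Delta/L.
\end{align}

\emph{Privacy.} Now fix $I_A$ and $I_B$, and generate $(I_T,i)$ from a sequence in the same way. The chain rule gives $l\,\E_qH(j_i|\tau_i,R,\pi)=H(j_C|Y',\pi)$, where $Y'$ is a function of $\tau$ and of $j$ outside $C$. By \cref{eq:budget}, this is at least
\begin{align}
H(j|\tau,\pi)-(L-l)\log|J|\geq l\log|J|-\Delta.
\end{align}
Hence $Q^*$ has relative entropy at most $3\Delta/L$ with respect to the law obtained from it by resampling $j_i$ uniformly. Combine this with \cref{eq:close}, Pinsker's inequality and the correctness of the output under $Q^*$. Both the error and the leakage of $P^*$ are then $O(\sqrt{\Delta/L})$. By \cref{lem:one}, $\Delta/L$ is at least a constant $\epsilon_3>0$.
\end{proof}

\begin{proof}[Proof of \cref{lem:guess}]
The effect of a transcript is a product $A_\pi\otimes B_\pi$. Run the measurement on basis states $\ket a$ and $\ket b$, with Bob's $\nu L$ additional qubits maximally mixed. The law of each message depends only on the speaker's input and on the earlier messages. This is thus a short classical protocol, with
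\begin{align}
P(\pi|a,b)=\bra aA_\pi\ket a\,2^{-\nu L}\Tr\bra bB_\pi\ket b.
\end{align}
When this is nonzero, let $\sigma_{\pi,b}$ be the state on the additional qubits that is proportional to $\bra bB_\pi\ket b$. Let $w_{\pi,b}(e)$ be its largest diagonal entry in the basis specified by $e\in\{0,1\}^L$, attained at the vector $\ket{v_e}$.

We have $|\langle v_e|v_{e'}\rangle|\leq2^{-\nu|e\oplus e'|/2}$, where $|\cdot|$ in the exponent is the Hamming weight. Bounding the norm of the Gram matrix by its largest row sum, in the spirit of Ref.~\cite{TFKW}, gives
\begin{align}
\sum_ew_{\pi,b}(e)\leq\Big\lVert\sum_e|v_e\rangle\!\langle v_e|\Big\rVert\leq(1+2^{-\nu/2})^L.
\end{align}
Let Bob append to his last message an output $\hat e$ drawn with probability proportional to $w_{\pi,b}(\hat e)$. The resulting short protocol $P'$ satisfies
\begin{align}\label{eq:append}
P(\pi|a,b)\,w_{\pi,b}(e)\leq(1+2^{-\nu/2})^LP'(\pi,e|a,b).
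\end{align}

Return to the races. We may assume that the guess is a function of $(\pi,\tau)$. Let $\ket\Psi$ be the race state for $\tau$ and the guessed secrets. It is a superposition of $|J|^L$ terms with amplitudes of modulus $|J|^{-L/2}$. Given $\tau$, the probability of observing $\pi$ and guessing correctly is
\begin{align}
\frac{\lVert(A_\pi\otimes B_\pi)^{1/2}\ket\Psi\rVert^2}{|J|^L2^{\nu L}}\leq\Big(\E_j\sqrt{P(\pi|a,b)\,w_{\pi,b}(e)}\Big)^2
\end{align}
by the triangle inequality, where $(a,b)$ are the inputs given by $(\tau,j)$. The law of $\tau$ in the races is at most $(1+2^{-h})^L$ times the uniform law. By \cref{eq:append} and \cref{lem:product}, the guessing probability is at most
\begin{align}
\big[(1+2^{-h})(1+2^{-\nu/2})2^{-\epsilon_3}\big]^L.
\end{align}
This is at most $2^{-\epsilon_3L/2}$ once $\nu$ and $h_0$ are large enough.
\end{proof}

The next lemma is the uncertainty relation. Its predictor is the list version~\cite{Moran} of Littlestone's algorithm~\cite{Littlestone}.

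\begin{lemma}[Large expectation values are predictable]\label{lem:predict}
There is $\epsilon_0\in(0,1/2]$, depending only on the prime $p\geq13$, with the following property. Let $c\in(\F_p\setminus\{0\})^L$ and $\lVert B\rVert_1\leq1$. Call $\alpha\in\F_p^L$ \emph{heavy} if $|\Tr[BW_\alpha^c]|>2^{-\epsilon_0L}$. One can assign to every prefix $\alpha_{<i}$ a list of at most two symbols so that, for every heavy $\alpha$, the symbol $\alpha_i$ is on the list of $\alpha_{<i}$ for at least $L/8$ indices $i$.
\end{lemma}

\begin{proof}
Assume that heavy strings exist, and consider the tree of their prefixes. Call a subtree \emph{admissible} if all its leaves are heavy strings and each of its other nodes has one or three children. Nodes with three children are \emph{branching}. The \emph{rank} of a node is the largest $R$ such that it is the root of an admissible subtree with at least $R$ branching nodes on every path to a leaf.

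At each node, list two children of highest rank, or the only child. The rank never increases along a path. It drops whenever the path moves to an unlisted child, since the parent then has three children of at least that rank. It therefore suffices to show that the root has rank at most $7L/8$.

Suppose otherwise. Draw $\alpha$ by walking down a witnessing subtree, choosing children uniformly. Put $O=\E[\zeta_\alpha W_\alpha^c]$, with phases $\zeta_\alpha$ chosen so that $\Tr[BO]=\E|\Tr[BW_\alpha^c]|$. Then $\lVert O\rVert>2^{-\epsilon_0L}$. A product of Weyl operators is traceless unless its exponents sum to zero. For any $q$ and independent walks $\alpha^1,\dots,\alpha^{2q}$, we thus have
\begin{align}
\lVert O\rVert^{2q}\leq\Tr(OO^\dagger)^q\leq p^L\Pr[\mathcal Z_1\cap\dots\cap\mathcal Z_L],
\end{align}
where $\mathcal Z_i$ is the event that $\sum_v(-1)^v(\alpha^v_i,(\alpha^v_i)^2)=0$ in $\F_p^2$.

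A polynomial of degree one or two is not constant on three points. So every nontrivial character of $\F_p^2$, averaged over three distinct points $(y,y^2)$, has modulus at most some $\vartheta=\vartheta(p)<1$. Fix $q$ with $\vartheta^q\leq p^{-2}$. Call step $i$ \emph{rich} if at least $q$ of the walks take it from a branching node. This is determined by the earlier steps. At a rich step, Fourier inversion bounds the conditional probability of $\mathcal Z_i$ by $p^{-2}+\vartheta^q\leq2p^{-2}$. Hence
\begin{align}
\E\prod_i\mathbf 1[\mathcal Z_i]\,(p^2/2)^{\mathbf 1[i\text{ is rich}]}\leq1.
\end{align}
Each walk has fewer than $L/8$ non-branching steps, so there are always at least $3L/4$ rich steps. It follows that
\begin{align}
\lVert O\rVert^{2q}\leq p^L(2/p^2)^{3L/4}\leq2^{-L},
\end{align}
using $p\geq13$. This is a contradiction for $\epsilon_0=1/(2q)$.
\end{proof}

\begin{proof}[Proof of \cref{lem:locks}]
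Put $\epsilon_4=\epsilon_0/8$. Given $(\pi,\tau)$, call $(\alpha,\beta)$ \emph{good} if both traces exceed $2^{-\epsilon_4L}$ in modulus. Both have modulus at most one, so it suffices to show that $\Pr[\text{good}]\leq2^{-L}$.

The states and the effects are products, so $\alpha$ and $\beta$ remain independent given $(\pi,\tau)$. Let $(\alpha',\beta')$ be a fresh sample from their law given $(\pi,\tau)$. Then $(\alpha,\beta')$ and $(\alpha',\beta)$ are two conditionally independent samples from that law. By Jensen's inequality, the event $\mathcal E$ that both are good has probability at least $\Pr[\text{good}]^2$.

On $\mathcal E$, the string $\alpha$ is heavy for $B(\pi,\tau,\beta')$. The lists of \cref{lem:predict} for this operator contain $\alpha_i$ for all $i$ in some set $I_1$ with $|I_1|\geq L/8$. Next, multiply $A(\pi,\tau,\alpha')$ by $\bigotimes_{i\notin I_1}W_{\beta_i}^{c_i}$ and trace out the locks outside $I_1$. The result has trace norm at most one. Since $2^{-\epsilon_4L}\geq2^{-\epsilon_0|I_1|}$, the string $\beta_{I_1}$ is heavy for it. Its lists thus contain $\beta_i$ for all $i$ in some $I_2\subseteq I_1$ with $|I_2|\geq L/64$.

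Fix one of the at most $3^L$ possible pairs $(I_1,I_2)$. Suppose that we know $\pi$, $\tau$, $\alpha'$, $\beta'$ and the secrets outside $I_2$. These determine both predictors. Following them gives at most $4^{|I_2|}$ candidates for $(\alpha_{I_2},\beta_{I_2})$, and on $\mathcal E$ the true value is a candidate for at least one pair $(I_1,I_2)$.

Condition on the records of the cells outside $I_2$. Those cells are then in a known product state, which the parties can prepare locally. What remains is a short measurement on the $g|I_2|$ races in $I_2$. A guesser who is given $\pi$ and $\tau$ can sample $(\alpha',\beta')$ and output a random candidate. By \cref{lem:guess}, the true value is a candidate with probability at most $(4\gamma)^{|I_2|}$. A union bound and \cref{eq:gamma} give $\Pr[\mathcal E]\leq3^L(4\gamma)^{L/64}\leq4^{-L}$, as required.
\end{proof}

\begin{proof}[Proof of \cref{thm:main}]
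There are $O(N)$ races, each on $O(h)$ qubits. To prepare $\rho$, sample the record and the lock eigenvalues, and prepare the corresponding race states, lock eigenvectors and Bell state. The maps $\phi_j$ and $\mathsf G$ are efficiently computable, and $k$, $\nu$, $g$ and $p$ are constants. This takes $\poly(h,N)$ two-qubit gates.

\emph{Part (i).} Alice sends half of a maximally entangled state through the channel, and Bob returns the Bell outcome. After a Pauli correction by Alice, they share $\rho$. They read the races in $4^h$ rounds. Alice sends $\alpha$. Bob measures $W_{\alpha_i}$ on each of his locks and returns the outcomes together with $\beta$. Alice measures $W_{\beta_i}$ on each of hers. By \cref{eq:U,eq:rho}, the payloads are now in a joint eigenvector of all $X^{w_1}Z^{w_2}\otimes X^{w_1}Z^{-w_2}$, with eigenvalues known to her. This is a maximally entangled state of rank $p^N$, through which she teleports. Bob has sent $4^h+2$ messages.

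Conversely, the channel is simulated by LOCC from $\rho$, and $\rho$ is prepared by LOCC from a maximally entangled state of rank $p^N$. The two-way private capacity is at most the relative entropy of entanglement of any such resource state~\cite{PLOB}. Thus $\calP_\leftrightarrow\leq N\log p$.

\emph{Part (ii).} Replace each channel use by a copy of $\rho$, a Bell measurement by Alice and a forward message. This adds no rounds. The channel has a dilation whose environment contains the record and the Bell outcome. Eve can therefore obtain the records $z$ of all $m$ uses and the entire transcript $\pi$.

Let $P$ be the law of $(y_A,y_B,\pi,z)$, where $y_A$ and $y_B$ are the keys. Monotonicity of the fidelity gives
\begin{align}\label{eq:classical}
\sqrt F\leq\sum\sqrt{PP_{\rm id}},\qquad P_{\rm id}=K^{-1}\delta_{y_Ay_B}\,\xi(\pi,z),
\end{align}
for some distribution $\xi$. Let $P_0$ be the law of the same variables when locks and payloads are maximally mixed, that is, when only $w=0$ is kept in \cref{eq:rho}. Given $z$, the initial state is then a product. So $y_A$ and $y_B$ are independent given $(\pi,z)$, and Cauchy--Schwarz yields
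\begin{align}\label{eq:nokey}
\sum\sqrt{P_0P_{\rm id}}\leq K^{-1/2}.
\end{align}

For the analysis, append $y_A$ to Alice's last message and regard $y_B$ as a final message from Bob. This defines an LOCC measurement with $2r+2$ messages, which is short for large $h_0$. For each outcome, take the partial expectation of Alice's effect in her race states and normalize it. This gives a state $\hat A$ on her locks and payloads. Define $\hat B$ likewise. Outcomes with $P_0=0$ also have $P=0$ and are ignored. Expanding \cref{eq:rho} in every use gives
\begin{align}
P=(1+f)P_0,\qquad f=\sum_{\mathbf w\neq0}f_{\mathbf w},
\end{align}
where $\mathbf w\in(\F_p^{2N})^m$, and $f_{\mathbf w}$ is the expectation of $\bigotimes_{v=1}^mU_{z_v,\mathbf w_v}$ in $\hat A\otimes\hat B$.

Suppose that $\mathbf w$ has $s\geq1$ nonzero blocks. The strings $\mathsf G\mathbf w_v$ then have $L\geq Ds$ nonzero entries in total. Collect them in $c$, and condition on the records of all other cells. In the experiment $P_0$, everything except the races of the $L$ selected cells is now a local ancilla. Multiply $\hat A$ by Alice's payload unitary, and trace out everything but her $L$ selected locks. This gives an operator $A$ of trace norm at most one that does not depend on the selected $\beta$. Similarly, $\hat B$ gives an operator $B$ that does not depend on the selected $\alpha$. Since $f_{\mathbf w}=\Tr[AW_\beta^c]\Tr[BW_\alpha^c]$, \cref{lem:locks} yields $\lVert f_{\mathbf w}\rVert_2\leq\sqrt2\,2^{-\epsilon_4Ds}$ in $L^2(P_0)$. By the triangle inequality and \cref{eq:eta},
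\begin{align}\label{eq:chi}
\lVert f\rVert_2\leq\sum_{s=1}^m\binom ms\eta^s\leq\exp(m\eta)-1.
\end{align}

Finally, use $\sqrt{1+f}\leq1+\sqrt{|f|}$ in \cref{eq:classical}. H\"older's inequality with exponents $4$, $2$ and $4$ gives
\begin{align}
\sum\sqrt{|f|P_0P_{\rm id}}&=\sum(f^2P_0)^{1/4}(P_0P_{\rm id})^{1/4}P_{\rm id}^{1/4}\nonumber\\
&\leq\lVert f\rVert_2^{1/2}\Big(\sum\sqrt{P_0P_{\rm id}}\Big)^{1/2}.
\end{align}
Together with \cref{eq:nokey,eq:chi}, this proves \cref{eq:fid}. It also shows that $\sum\sqrt{PP_{\rm id}}\leq K^{-1/4}\sqrt{2\exp(m\eta)}$ for every $\xi$.

The state of $E_0$ ebits is at most $4^{E_0}$ times the maximally mixed state, which the parties can prepare locally. The output law of an assisted protocol is thus at most $4^{E_0}$ times that of an unassisted one. Hence $\sqrt F\leq2^{E_0}K^{-1/4}\sqrt{2\exp(m\eta)}$. Since $2\eta/\ln2\leq2^{-N}$, this rearranges to \cref{eq:rate}.
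\end{proof}

\end{document}
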